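# Approximating the volumetric modulus of a quadratically generated cone is complete for randomized polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volumetric modulus, or normalized solid angle, of a convex cone can be estimated within ε by sampling about ε⁻² Gaussian vectors. This work asks whether a deterministic method can do as well, up to polynomial factors. For cones generated by the values of a rational quadratic map whose components span the squared norm, we prove that this is possible if and only if every promise problem solvable in randomized polynomial time is solvable in deterministic polynomial time. For polyhedral cones given by generators, the equivalence holds with quasi-polynomial deterministic time on both sides. Both equivalences persist for relative error. Simplicial cones and cones given by their facets are not covered by the hardness results.

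## 1 Introduction

The size of a closed convex cone $K\subseteq\mathbb R^n$ is naturally measured by its volumetric modulus

$$\varrho(K)=\frac{\operatorname{vol}_n(K\cap\mathbb B_n)}{\frac12\operatorname{vol}_n(\mathbb B_n)}=2\,\mathbb P[X\in K], \tag{1}$$

where $\mathbb B_n$ is the unit ball and $X$ is a standard Gaussian vector. Gourion and Seeger [9] compare several ways of evaluating this number. Numerical integration and Ribando's power series [14] require a simplicial cone, or a decomposition into such cones (see also [7]). The random technique counts the points of a Gaussian sample that fall in $K$. It needs only a membership test, and the sample size for a given absolute error does not depend on $n$.

Can one dispense with the random sample? To make the question precise, one must say how the cone is given.

**Definition 1.1.** A *polyhedral cone* is given by a finite list of rational generators. A *quadratically generated cone* is a set

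$$K=\operatorname{cone}\{(\langle\xi,A_1\xi\rangle,\dots,\langle\xi,A_n\xi\rangle):\xi\in\mathbb R^N\},$$

given by rational symmetric matrices $A_1,\dots,A_n$ whose linear span contains the identity. Here "cone" denotes the convex conic hull. In both cases $L$ stands for the bit length of the data.

A *promise problem* consists in distinguishing two disjoint sets of inputs, any answer being allowed on the other inputs. The class prBPP consists of the promise problems solvable in randomized polynomial time with error probability at most $1/3$. Whether all of them can be solved in deterministic polynomial time is the central open question about randomness in computation [17]. *Quasi-polynomial* in $T$ means $2^{(\log T)^{O(1)}}$. The tolerance $\varepsilon$ is always part of the input and is the inverse of a positive integer.

**Theorem 1.2.** *Fix $\kappa\in(0,1)$. For quadratically generated cones, the following statements are equivalent.*

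*(a) Every problem in* prBPP *can be solved deterministically in polynomial time.*

*(b) $\varrho(K)$ can be computed deterministically with absolute error $\varepsilon$, in time polynomial in $L/\varepsilon$.*

*(c) $\varrho(K)$ can be computed deterministically with relative error $\varepsilon$, in time polynomial in $L/\varepsilon$.*

*(d) $\varrho(K)$ can be computed deterministically within a factor $2^{n^{1-\kappa}}$, in time polynomial in $L$.*

**Theorem 1.3.** *For polyhedral cones given by generators, (a)–(d) are equivalent when "polynomial" is replaced by "quasi-polynomial" in all four statements.*

Thus an efficient deterministic substitute for the random technique would be a substitute for every efficient randomized decision procedure.

Two kinds of negative results on volumes are classical. The bound of Bárány and Füredi [3] concerns bodies accessible only through an oracle, so it does not apply to an algorithm that reads the generators. The #P-hardness theorem of Dyer and Frieze [5] concerns exact computation, which sampling does not achieve either. As Barvinok [4] points out, there remains room for deterministic approximation of explicitly given bodies, and recent progress can be found in [4, 16]. We know of no earlier result making a volume problem with linear or semidefinite data as hard as general derandomization.

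It is well known that a Boolean circuit can be evaluated by a linear program. With the usual encoding, however, errors can grow exponentially along the circuit, and the circuit is then guaranteed only an exponentially small influence on a volume. Our main task is to prevent this loss. The closest earlier work is discussed in Remark 3.6.

## 2 Preliminaries

**Example 2.1.** A pointed polyhedral cone is quadratically generated: scale the generators so that they lie in an affine hyperplane, and take diagonal matrices $A_i$. So is the cone of autocorrelation vectors $x_j=\sum_i\xi_i\xi_{i+j}$, singled out in [9] as a difficult case. The hard quadratic instances below are linear images of such a cone, with the indices running over a subset of $\mathbb F_2^s$ instead of $\mathbb Z$.

**Proposition 2.2** (cf. [6]). *For both classes of cones, a randomized algorithm computes $\varrho(K)$ with relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in $L/\varepsilon$. One can decide in deterministic polynomial time whether $\varrho(K)=0$. If it is not zero, then $\varrho(K)\ge2^{-L^{O(1)}}$.*

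**Proof.** The linear hull of $K$ is spanned by the generators or, in the quadratic case, by the images of the vectors $e_i$ and $e_i+e_j$. If this hull is a proper subspace, then $\varrho(K)=0$. Otherwise, $n$ of these vectors, suitably scaled, form with the origin a simplex in $K\cap\mathbb B_n$. The simplex contains a ball whose center and radius have polynomial bit length.

Given an inner and an outer ball, the theorem of Dyer, Frieze and Kannan [6] provides the required algorithm for any convex body with a polynomial-time weak membership test. In the polyhedral case, linear programming supplies the test. In the quadratic case, write $\sum c_iA_i=I$ and take an integer $R\ge\|c\|$ of polynomial bit length. The body $K\cap\{\langle c,\cdot\rangle\le R\}$ contains $K\cap\mathbb B_n$ and has support function

$$u\mapsto R\max\Big\{0,\lambda_{\max}\Big(\sum u_iA_i\Big)\Big\}.$$

This function can be evaluated to any precision in polynomial time. A weak membership test for the body, and for its intersection with $\mathbb B_n$, follows from [10, Chapter 4]. □

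A *circuit* $\Gamma$ has $k\ge1$ input wires $z_1,\dots,z_k$ and gates

$$z_t=\operatorname{NAND}(z_{i(t)},z_{j(t)}),\qquad i(t),j(t)<t,\quad k<t\le s.$$

An input $b\in\{0,1\}^k$ determines the wire values $z(b)\in\{0,1\}^s$ and the output $\Gamma(b)=z_s(b)$. Let $\operatorname{acc}(\Gamma)$ be the fraction of inputs with $\Gamma(b)=1$. By appending double negations, we assume that $s\ge16$. The following fact is standard.

**Lemma 2.3** (cf. [17]). *Every problem in* prBPP *reduces in deterministic polynomial time to the acceptance problem: given $\Gamma$, distinguish $\operatorname{acc}(\Gamma)\ge2/3$ from $\operatorname{acc}(\Gamma)\le1/3$.*

We identify $\{0,1\}^s$ with $\mathbb F_2^s$ and write $[\,\cdot\,]$ for the indicator of a condition. The characters $\chi_a(z)=(-1)^{\langle a,z\rangle}$ form a basis of the real functions on $\mathbb F_2^s$.

A function *factors through* an $\mathbb F_2$-linear map $M$ if it has the form $g\circ M$. These functions are exactly the linear combinations of the $\chi_a$ with $a$ in the row space $W$ of $M$. The indicator of the fiber of $M$ through $z^0$ is

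$$|W|^{-1}\sum_{a\in W}\chi_a(z^0)\chi_a. \tag{2}$$

## 3 Certificates of nonnegativity

We construct two cones of nonnegative functions on $\mathbb F_2^s$, one polyhedral and one quadratically generated. Logarithms are in base two. Put

$$h=\big\lceil\sqrt{\log s}\,\big\rceil,\qquad m=\lceil\log s/\log h\rceil,\qquad \eta=\frac1{200s}.$$

We also need a power of two $q$ and a positive integer $r$. We write $\theta=mh/q$.

- In the *polyhedral case*, $r=1$ and $q$ is the least power of two with $\theta\le\eta$.
- In the *quadratic case*, $q$ is the least power of two with $q\ge(4mh)^2$, and $r$ is the least integer with $q^{-r/4}\le\eta$.

Since $h^m\ge s$, we can label the wires by distinct words $\omega(i)\in\{0,\dots,h-1\}^m$. For $0\le t\le s$, $\alpha\in\mathbb F_q^m$, and a word $u$ of length $m-j$, define

$$H^t_{\alpha,u}(z)=\sum_{\substack{i\le t\\ \omega(i)\text{ ends in }u}}z_i\,\alpha_1^{\omega_1(i)}\cdots\alpha_j^{\omega_j(i)}\in\mathbb F_q,$$

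with $0^0=1$. This expression is $\mathbb F_2$-linear in $z$ and involves only $\alpha_1,\dots,\alpha_j$. For $j\ge1$, one has

$$H^t_{\alpha,u}=\sum_{c=0}^{h-1}\alpha_j^c\,H^t_{\alpha,cu}, \tag{3}$$

where $cu$ is the letter $c$ followed by $u$. When $u$ is empty we write $H^t_\alpha$. This is a fingerprint of the first $t$ wires.

A *walk* is a sequence $\alpha^1,\dots,\alpha^r$ in $\mathbb F_q^m$ such that

$$\alpha^{l+1}=\alpha^l+\beta_l(1,\gamma_l,\dots,\gamma_l^{m-1}),\qquad\beta_l,\gamma_l\in\mathbb F_q.$$

In a random walk, $\alpha^1$ and all $\beta_l,\gamma_l$ are independent and uniform.

**Definition 3.1.** Consider the following linear maps on $\mathbb F_2^s$.

- Type I: $z\mapsto(z_i,z_j,z_l)$, for any three indices.
- Type II: $z\mapsto(H^t_{\alpha,cu}(z))_{0\le c<h}$, for any $t$, any $\alpha$, and any word $u$ of length less than $m$.
- Type III: $z\mapsto(H^t_{\alpha^1}(z),\dots,H^t_{\alpha^r}(z))$, for any $t$ and any walk.

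A *window* is a map $z\mapsto(M_1z,M_2z,M_3z)$ with one component of each type. Let $\mathcal A$ be the union of the row spaces of all windows.

The cone $\mathcal P$ consists of the sums of nonnegative functions that each factor through a window. The cone $\mathcal S$ consists of the sums of squares of functions in $\operatorname{span}\{\chi_a:a\in\mathcal A\}$.

Taking square roots shows that $\mathcal P\subseteq\mathcal S$. We set $(\mathcal N,\mathcal B)=(\mathcal P,\mathcal A)$ in the polyhedral case and $(\mathcal N,\mathcal B)=(\mathcal S,\mathcal A+\mathcal A)$ in the quadratic case. Thus $\mathcal N$ lies in the space $\mathcal E=\operatorname{span}\{\chi_a:a\in\mathcal B\}$. The notation $f\preceq g$ means $g-f\in\mathcal N$.

**Lemma 3.2.** *The cone $\mathcal N$ contains every nonnegative function of three coordinates, as well as $1\pm\chi_a$ for all $a\in\mathcal B$. In the basis of characters:*

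*(i) in the polyhedral case, $\mathcal N$ is a polyhedral cone whose generators can be listed in time $s^{O(\log s/\log\log s)}$;*

*(ii) in the quadratic case, $\mathcal N$ is a quadratically generated cone whose data can be computed in time $s^{O(1)}$.*

**Proof.** The first assertion follows from the definitions and the identity $1\pm\chi_{a+a'}=\frac12(\chi_a\pm\chi_{a'})^2$.

The cone $\mathcal P$ is generated by the functions (2). The cone $\mathcal S$ is generated by

$$\Big(\sum_{a\in\mathcal A}\xi_a\chi_a\Big)^2=\sum_{c\in\mathcal A+\mathcal A}\Big(\sum_{a+a'=c}\xi_a\xi_{a'}\Big)\chi_c,$$

where the coefficient of $\chi_0$ is $\|\xi\|^2$.

There are at most $s^3(s+1)^2h^mq^{2m+2r}$ windows, and each row space has at most $8q^{h+r}$ elements. Since $h^m\le hs$, everything can be listed in time $(s\,q^{m+h+r})^{O(1)}$.

One has $m+h=O(\log s/\log\log s)$. In the polyhedral case, $\log q=O(\log s)$. In the quadratic case, $\log q=O(\log\log s)$ and $r\log q=O(\log s)$. This gives the two bounds. □

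Fix a point $z^*\in\mathbb F_2^s$ and write $d=z+z^*$, so that $d_i=1$ means $z_i\ne z_i^*$. Translation does not affect whether a function factors through a linear map. Consider the following functions of $z$:

$$Z_t=\mathbb E_\alpha[H^t_\alpha(d)=0],\qquad E_t=\mathbb E_{\rm walk}\prod_{l=1}^r[H^t_{\alpha^l}(d)=0],$$

where $\alpha$ is uniform in $\mathbb F_q^m$. The function $E_t$ is a substitute for the indicator of $d_1=\dots=d_t=0$, whose expansion involves $2^t$ characters. The next two lemmas show that the quality of this substitute can be certified inside $\mathcal N$, although $\mathcal N$ does not depend on $z^*$.

**Lemma 3.3.** *If $i\le t$, then $[d_i=0]+\theta-Z_t$ is a sum of nonnegative functions that each factor through a map of type II.*

**Proof.** Let $u_j$ consist of the last $m-j$ letters of $\omega(i)$, and put $Y_j=\mathbb E_\alpha[H^t_{\alpha,u_j}(d)=0]$. Then $Y_0=[d_i=0]$ and $Y_m=Z_t$.

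For $1\le j\le m$ and $v\in\mathbb F_q^h$, let

$$g_j(v)=[v_{\omega_j(i)}=0]+\frac hq-\frac1q\,\#\Big\{\beta\in\mathbb F_q:\sum_{c=0}^{h-1}v_c\beta^c=0\Big\}.$$

A nonzero polynomial of degree less than $h$ has fewer than $h$ roots, so $g_j\ge0$. The vector $(H^t_{\alpha,cu_j}(d))_c$ does not depend on $\alpha_j$. Using (3) and averaging first over $\alpha_j$, one gets

$$Y_{j-1}+\frac hq-Y_j=\mathbb E_\alpha\,g_j\big((H^t_{\alpha,cu_j}(d))_c\big).$$

It remains to sum over $j$. □

**Lemma 3.4.** *If $i\le t$, then $[d_i=1]\,E_t\preceq\eta$.*

**Proof.** Write $R=[d_i=1]$. In the polyhedral case $E_t=Z_t$. Multiplying the decomposition of Lemma 3.3 by $R$ gives $RE_t\preceq\theta R\preceq\eta$.

Consider now the quadratic case. Let $U$ be the linear span of the functions that factor through maps of type III. We use the following observation repeatedly:

$$R\,g\,f^2\in\mathcal S\quad\text{if } f\in U\text{ and } g\ge0\text{ factors through a map of type II.} \tag{4}$$

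Indeed, $Rgf^2$ is the square of $R\sqrt g\,f$, which is a linear combination of functions that factor through windows. By (3), admissible choices of $g$ include $1$, $\pi_\alpha$ and $1-\pi_\alpha$, where $\pi_\alpha=[H^t_\alpha(d)=0]$.

Let $P$ be the transition matrix of the random walk. It is symmetric, and the additive characters of $\mathbb F_q^m$ are eigenvectors. The eigenvalue of the character indexed by $v\in\mathbb F_q^m$ is the fraction of $\gamma\in\mathbb F_q$ with $\sum_jv_j\gamma^{j-1}=0$. For $v\ne0$, this fraction lies in $[0,\theta]$.

Define $f^0_\alpha=1$ and $f^l_\alpha=\pi_\alpha(Pf^{l-1})_\alpha$ for $1\le l\le r$. All these functions belong to $U$, and $E_t=\mathbb E_\alpha f^r_\alpha$. Put $N_l=\mathbb E_\alpha(f^l_\alpha)^2$. We claim that

$$RN_l\preceq4\theta\,RN_{l-1}. \tag{5}$$

Write $\bar f=\mathbb E_\alpha f^{l-1}_\alpha$ and $e_\alpha=(Pf^{l-1})_\alpha-\bar f$. The identity

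$$2\pi_\alpha\bar f^2+2e_\alpha^2-\pi_\alpha(\bar f+e_\alpha)^2=\pi_\alpha(\bar f-e_\alpha)^2+2(1-\pi_\alpha)e_\alpha^2$$

and (4) yield

$$RN_l\preceq2RZ_t\bar f^2+2R\,\mathbb E_\alpha e_\alpha^2.$$

Lemma 3.3 and (4) give $RZ_t\bar f^2\preceq\theta R\bar f^2$. Furthermore,

$$N_{l-1}-\bar f^2\qquad\text{and}\qquad\theta^2N_{l-1}-\mathbb E_\alpha e_\alpha^2$$

are positive semidefinite quadratic forms in the vector $(f^{l-1}_\alpha)_\alpha$, the second by the eigenvalue bound. They are therefore sums of squares of elements of $U$. Another application of (4) gives $RN_l\preceq(2\theta+2\theta^2)RN_{l-1}$, which proves (5).

Let $\zeta=(4\theta)^{r/2}$. Since $4\theta\le q^{-1/2}$, one has $\zeta\le\eta$. Iterating (5) gives $RN_r\preceq\zeta^2R$. Finally, $R\,\mathbb E_\alpha(f^r_\alpha-\zeta)^2\in\mathcal S$ by (4), so

$$2\zeta RE_t\preceq RN_r+\zeta^2R\preceq2\zeta^2R.$$

Hence $RE_t\preceq\zeta R\preceq\eta$. □

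The circuit has played no role so far. Given $\Gamma$, define the real functions

$$V_t=[z_t\ne\operatorname{NAND}(z_{i(t)},z_{j(t)})],\qquad\psi=[z_s=1]+\sum_{t>k}V_t.$$

Note that $\psi\in\mathcal N$ and $\psi(z(b))=\Gamma(b)$. The next proposition is the key result of this section.

**Proposition 3.5.** *If $\Gamma(b)=1$, then*

$$\psi+\sum_{i=1}^k[z_i\ne b_i]\succeq\frac{99}{100}.$$

**Proof.** Take $z^*=z(b)$. If $g\ge0$ depends on three coordinates, then $gE_t$ and $g(1-E_t)$ belong to $\mathcal P$, because $E_t$ is an average of $\{0,1\}$-valued functions that factor through maps of type III.

One has $E_0=1$ and $[d_t=0]E_{t-1}=[d_t=0]E_t\preceq E_t$. Therefore

$$E_{t-1}-E_t\preceq[d_t=1]E_{t-1}. \tag{6}$$

For $t\le k$, the right-hand side is $\preceq[d_t=1]$.

For $t>k$, the function $V_t+[d_{i(t)}=1]+[d_{j(t)}=1]-[d_t=1]$ is nonnegative, since a correct gate with correct inputs has a correct output. It depends on three coordinates. Multiplying it by $E_{t-1}$ and using Lemma 3.4 twice, one obtains

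$$[d_t=1]E_{t-1}\preceq V_t+2\eta.$$

Summing (6) over $t$ gives

$$1-E_s\preceq\sum_{i\le k}[d_i=1]+\sum_{t>k}V_t+2(s-k)\eta.$$

On the other hand, Lemma 3.4 yields

$$1-[z_s=1]=[d_s=1]E_s+[d_s=1](1-E_s)\preceq\eta+(1-E_s).$$

We conclude by noting that $2(s-k)\eta+\eta\le2s\eta=1/100$. □

**Remark 3.6.** Hrubeš [11] showed that small circuits yield small nonnegative factorizations of a Hamming distance matrix from which some positive constant has been subtracted. For volumes it is essential that this constant not be exponentially small.

The tools used above are classical. Lemma 3.3 is Schwartz's induction [15], written as a certificate. The polyhedral size bound reflects the same trade-off as in the space-bounded interactive proofs of Fortnow and Lund [8]. Lemma 3.4 writes the expander walk argument of [1] as a sum of squares, using a graph that comes from [2].

## 4 Reading a circuit from a volumetric modulus

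**Theorem 4.1.** *For each $k\ge1$ there are real numbers $\mu_k$ and $\nu_k\ge1/(500k^2)$ with the following property. From a circuit $\Gamma$ with $k$ inputs and $s$ wires, one can deterministically construct a cone $K_\Gamma$ such that*

$$|\varrho(K_\Gamma)-\mu_k-\nu_k\operatorname{acc}(\Gamma)|\le\nu_k/10.$$

*The cone can be taken quadratically generated and constructed in time $s^{O(1)}$. It can also be taken pointed polyhedral and constructed in time $s^{O(\log s/\log\log s)}$.*

**Proof.** *Step 1: the cone.* Let

$$n=|\mathcal B|,\qquad\delta=\frac1{100k},\qquad\tau=\frac{\delta}{100kn},\qquad\sigma_i=(-1)^{z_i}.$$

The set $\mathcal B$ contains $0$ and the canonical vectors $e_1,\dots,e_k$. Write a point of $\mathbb R^n$ as $(y,x,w)$, with $y\in\mathbb R$, $x\in\mathbb R^k$, and $w$ indexed by the remaining elements of $\mathcal B$. Define

$$T(y,x,w)=y\,(k+\delta\psi)-\sum_{i=1}^kx_i\sigma_i+\tau\sum_aw_a\chi_a.$$

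The coefficient of $\chi_0$ in $k+\delta\psi$ is positive, so $T:\mathbb R^n\to\mathcal E$ is a rational isomorphism. We set

$$K_\Gamma=T^{-1}(\mathcal N).$$

By Lemma 3.2, this closed cone has the stated form and can be constructed in the stated time. It is pointed because its image consists of nonnegative functions.

*Step 2: its boundary.* Let $b=b(x)$ be given by $b_i=[x_i<0]$. Then

$$-x_i\sigma_i=-|x_i|+2|x_i|\,[z_i\ne b_i], \tag{7}$$

and hence

$$T(y,x,0)=(ky-\|x\|_1)+\delta y\psi+2\sum_i|x_i|\,[z_i\ne b_i].$$

This function belongs to $\mathcal N$ when $y=\|x\|_1/k$. Whenever it belongs to $\mathcal N$, its value at $z(b)$ is nonnegative. Therefore $F(x)=\min\{y:(y,x,0)\in K_\Gamma\}$ satisfies

$$\frac{\|x\|_1}{k+\delta\Gamma(b)}\le F(x)\le\frac{\|x\|_1}k. \tag{8}$$

Call $x$ *regular* if $\delta\|x\|_1\le2k\min_i|x_i|$. Suppose that $x$ is regular and $\Gamma(b)=1$. For $y=\|x\|_1/(k+0.99\,\delta)$, one has

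$$T(y,x,0)=\delta y\Big(\psi+\sum_i[z_i\ne b_i]-0.99\Big)+\sum_i(2|x_i|-\delta y)[z_i\ne b_i].$$

The first term lies in $\mathcal N$ by Proposition 3.5, and the second by regularity. Together with (8), this shows that

$$F(x)\le\frac{\|x\|_1}{k+0.99\,\delta\Gamma(b)}\qquad\text{for every regular }x. \tag{9}$$

The variable $w$ has little effect. The functions $\psi$ and $1\pm\chi_a$ belong to $\mathcal N$. So, if $(y,x,w)\in K_\Gamma$ and $y'\ge y+\tau\|w'-w\|_1$, then $(y',x,w')\in K_\Gamma$. It follows that

$$y\ge F(x)+\tau\|w\|_1\ \Longrightarrow\ (y,x,w)\in K_\Gamma\ \Longrightarrow\ y\ge F(x)-\tau\|w\|_1. \tag{10}$$

*Step 3: its Gaussian measure.* Let $(y,x,w)$ now be standard Gaussian. Denote by $\varphi$ and $\bar\Phi$ the standard normal density and tail function. Since $\varphi\le1/2$, formulas (1) and (10) give

$$\big|\varrho(K_\Gamma)-2\,\mathbb E\,\bar\Phi(F(x))\big|\le\tau n=\frac\delta{100k}. \tag{11}$$

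For $0\le t\le\delta$, put $G_x(t)=2\bar\Phi\big(\|x\|_1/(k+t)\big)$, and define

$$\mu_k=\mathbb E\,G_x(0),\qquad\nu_k=\mathbb E\,G_x(\delta)-\mu_k.$$

These numbers depend only on $k$. The vector $b(x)$ is uniform and independent of $\|x\|_1$, so

$$\mathbb E\,G_x(\delta\Gamma(b))=\mu_k+\nu_k\operatorname{acc}(\Gamma). \tag{12}$$

With $u=\|x\|_1/(k+t)$, one has

$$0\le G_x'(t)=\frac{2u\varphi(u)}{k+t}\le\frac1{2k}.$$

By (8) and (9), the difference $G_x(\delta\Gamma(b))-2\bar\Phi(F(x))$ lies in $[0,\delta/(2k)]$ for all $x$, and in $[0,\delta/(200k)]$ for regular $x$.

If $x$ is not regular, then $|x_i|<(\delta/k)\sum_{j\ne i}|x_j|$ for some $i$. The density of $|x_i|$ and the mean of $|x_j|$ are at most one, so this event has probability at most $k\delta=1/100$. The expected difference is therefore at most $\delta/(100k)$. Combining this with (11) and (12), one gets

$$|\varrho(K_\Gamma)-\mu_k-\nu_k\operatorname{acc}(\Gamma)|\le\frac{\delta}{50k}. \tag{13}$$

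It remains to bound $\nu_k$ from below. One has $\mathbb Eu\ge\sqrt{2/\pi}/1.01\ge3/4$ and, by convexity, $\mathbb Eu^3\le\mathbb E|x_1|^3\le8/5$. Jensen's inequality with the weight $u$ yields

$$\mathbb E\big[ue^{-u^2/2}\big]\ge\mathbb Eu\cdot\exp\Big(-\frac{\mathbb Eu^3}{2\,\mathbb Eu}\Big)\ge\frac34e^{-16/15}>0.258.$$

Hence

$$\mathbb E\,G'_x(t)\ge\frac{2\times0.258}{1.01\,k\sqrt{2\pi}}>\frac1{5k}.$$

So $\nu_k\ge\delta/(5k)=1/(500k^2)$, and the right-hand side of (13) is at most $\nu_k/10$. □

## 5 Deterministic versus stochastic methods

**Proof of Theorems 1.2 and 1.3.** We treat both theorems at once. Recall that a composition of quasi-polynomial bounds is quasi-polynomial.

(b) ⇒ (a). Given $\Gamma$, let $\neg\Gamma$ be its negation. By Theorem 4.1,

$$\big|\varrho(K_\Gamma)-\varrho(K_{\neg\Gamma})-\nu_k(2\operatorname{acc}(\Gamma)-1)\big|\le\nu_k/5.$$

If $\operatorname{acc}(\Gamma)\ge2/3$, then

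$$\varrho(K_\Gamma)-\varrho(K_{\neg\Gamma})\ge\frac{2\nu_k}{15}\ge\frac1{3750k^2}.$$

If $\operatorname{acc}(\Gamma)\le1/3$, the same holds with the two cones exchanged. Computing both moduli within $1/(8000k^2)$ therefore solves the acceptance problem, and Lemma 2.3 applies.

(a) ⇒ (c). We may assume that $\varrho(K)>0$. By Proposition 2.2, distinguishing $\varrho(K)\ge(1+\varepsilon)t$ from $\varrho(K)\le t$ is a problem in prBPP when $1/\varepsilon$ is written in unary.

Run a deterministic algorithm for this problem on $t_j=2(1+\varepsilon)^{-j}$, for $j=0,1,\dots$, until it reports the first alternative. This happens after $(L/\varepsilon)^{O(1)}$ steps, and then $t_j<\varrho(K)<(1+\varepsilon)^2t_j$. Replacing $\varepsilon$ by $\varepsilon/3$ gives (c).

(c) ⇒ (b) and (c) ⇒ (d) are immediate, since $\varrho\le2$ and $2\le2^{n^{1-\kappa}}$.

(d) ⇒ (c). Both classes of cones are closed under Cartesian products; in the quadratic case one uses block diagonal matrices. By (1),

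$$\varrho(K^M)/2=(\varrho(K)/2)^M.$$

Applying (d) to $K^M$ and taking an $M$-th root determines $\varrho(K)$ within a factor $2^{n^{1-\kappa}M^{-\kappa}}$. It suffices to take $M=(4n/\varepsilon)^{\lceil1/\kappa\rceil}$. □

This proof also gives the completeness statement of the title.

**Corollary 5.1.** *Consider the problem of deciding which of two quadratically generated cones has the larger volumetric modulus, under the promise that the moduli differ by at least $\varepsilon$, with $1/\varepsilon$ written in unary. This problem is complete for* prBPP *under deterministic polynomial-time many-one reductions.*

If some language decidable in time $2^{O(n)}$ requires circuits of size $2^{\Omega(n)}$ for all large $n$, then (a) holds in polynomial time, by Impagliazzo and Wigderson [13]. So the deterministic algorithms in question are expected to exist. However, proving that they exist would establish a circuit lower bound that is a long-standing open problem.

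**Corollary 5.2.** *Suppose that $\varrho$ can be computed deterministically with absolute error $\varepsilon$, either for quadratically generated cones in time $2^{(L/\varepsilon)^{o(1)}}$, or for polyhedral cones given by generators in time quasi-polynomial in $L/\varepsilon$. Then* NEXP *is not contained in* P/poly.

**Proof.** In either case, the reduction above solves the acceptance problem in time $2^{s^{o(1)}}$. Consequently, the class MA is contained in $\mathrm{NTIME}(2^n)$. The latter is a proper subclass of NEXP by the nondeterministic time hierarchy theorem. But Impagliazzo, Kabanets and Wigderson [12] proved that NEXP ⊆ P/poly implies NEXP = MA. □

The same certificates apply to ordinary volume.

**Corollary 5.3.** *The following statements are equivalent.*

*(i) Every problem in* prBPP *can be solved deterministically in quasi-polynomial time.*

*(ii) Given a bounded polyhedron by rational inequalities of bit length $L$, the volume of its projection onto a given coordinate subspace can be computed deterministically with relative error $\varepsilon$, in time quasi-polynomial in $L/\varepsilon$.*

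**Proof.** Linear programming decides whether the projection has interior points. If so, it provides inner and outer balls and a membership test. Thus (i) implies (ii) by [6], exactly as in the implication (a) ⇒ (c).

Conversely, in the polyhedral case of Section 3, let $\delta=1/(100k)$ and

$$Q=\Big\{(x,y)\in[-1,1]^k\times[-1,k]:\ y+\delta\psi-\sum_ix_i\sigma_i\in\mathcal P\Big\}.$$

Introducing one nonnegative multiplier for each generator (2) represents $Q$ as a projection of a polyhedron of quasi-polynomial size. This polyhedron is bounded because every generator has positive mean.

Use (7) as in Step 2 of Theorem 4.1. The least admissible $y$ lies between $\|x\|_1-\delta\Gamma(b(x))$ and $\|x\|_1$. If $\min_i|x_i|\ge\delta/2$, it is at most $\|x\|_1-0.99\,\delta\Gamma(b(x))$, by Proposition 3.5. The condition $\min_i|x_i|\ge\delta/2$ fails on at most $1/200$ of the cube. Therefore

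$$0\le\frac k2+\delta\operatorname{acc}(\Gamma)-2^{-k}\operatorname{vol}(Q)\le\frac\delta{50}.$$

Computing $\operatorname{vol}(Q)$ with relative error $\delta/(20k)$ then solves the acceptance problem. □

## 6 By way of conclusion

Table 1 summarizes the equivalences obtained in this work.

| Quantity to approximate | Deterministic time | Such an algorithm exists if and only if |
|---|---|---|
| Modulus of a quadratically generated cone | polynomial | prBPP is solvable in deterministic polynomial time |
| Modulus of a polyhedral cone given by generators | quasi-polynomial | prBPP is solvable in deterministic quasi-polynomial time |
| Volume of a projection of a polytope | quasi-polynomial | prBPP is solvable in deterministic quasi-polynomial time |

Table 1 – The cost of dispensing with the random sample. The tolerance is part of the input.

Three limitations should be kept in mind.

- For polyhedral cones, our reduction is only quasi-polynomial. A polynomial one would follow from a version of Lemma 3.4 that uses a polyhedral cone with polynomially many generators. We do not know whether such a version exists.
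- The hardness of absolute approximation is proved for inverse polynomial tolerances, not for a fixed tolerance.
- The construction allows the number of facets to be exponentially large. It says nothing about simplicial cones, or more generally about cones given by their facets.
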